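# Sharp iteration bounds for the Equalization Method, independent of the number of destinations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Anholcer's convergence theorem for the Equalization Method concerns the Nonlinear Generalized Transportation Problem with convex differentiable costs and gives no rate. We determine the worst-case number of iterations of the same method. Let $m$ be the number of supply points, $A$ the total supply and $\varepsilon$ the accuracy level. Suppose that moving an amount $\rho$ of flow changes no marginal cost by more than $\varepsilon/4$. For convex costs the method stops after at most $m+64mA/\rho$ iterations, whatever the number of destinations. For $m\ge2$ and large $A/\rho$, the order $mA/\rho$ is attained with a single destination. We also allow each cost function to be either convex or continuously differentiable. Run with one-sided derivatives, the method then stops whenever $\varepsilon$ exceeds twice the largest jump of a marginal cost. At exactly twice the jump it can run forever.

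**Key words:** Nonlinear Generalized Transportation Problem, Equalization Method, iteration complexity, swap steps, nondifferentiable costs.

## 1. Introduction

In a generalized transportation problem the flow on each arc is multiplied by a given factor on its way to the destination (see Ahuja et al. [1, Chapter 15]). The Nonlinear Generalized Transportation Problem (NGTP) of Anholcer [4] has nonlinear costs on the arcs and at the destinations. Stochastic versions were treated in [2, 3]. Tseng and Bertsekas [16] gave an $\varepsilon$-relaxation method for generalized networks with separable convex costs.

The Equalization Method goes back to Sikora [15] and was adapted to NGTP in [4]. It selects the supply point that violates the optimality conditions most, and moves flow from its most expensive used arc to its cheapest arc. Dafermos and Sparrow [5] used moves of this kind for traffic assignment. The main result of [4], Theorem 4.6, states that the method converges for convex differentiable costs. Its proof requires the algorithmic map to be closed, which is not always the case (Remark 5.3), so we do not rely on it. Nondifferentiable and quasi-convex costs are left open in [4].

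The same selection rule is used in the training of support vector machines. For those convex quadratic problems, Keerthi and Gilbert [8] proved finite termination, Lin [10] proved asymptotic convergence, and List and Simon [11] obtained rates for suitably implemented methods.

The rule is also a block version of the pairwise Frank–Wolfe method, studied by Osokin et al. [12] and, for semi-relaxed transport, by Fukunaga and Kasai [6]. The difficulty in all these settings lies in steps that move a tiny flow entirely to an unused variable and gain almost nothing. Lacoste-Julien and Jaggi [9] called them swap steps and bounded their number by a factorial of the number of vertices. Such a count is still used by Giang-Tran et al. [7]. Ramesh et al. [14, Section 3.1] noted that an exponential number of truncated steps had not been excluded for the greedy two-coordinate rule. Tsuji et al. [17] and Palmieri et al. [13] modify the algorithm in order to avoid or limit swap steps.

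We leave the method unchanged for differentiable costs, and use one-sided derivatives otherwise. The results are as follows.

* For convex costs, the number of iterations has a bound that does not involve the number of destinations (Theorem 4.4). No Lipschitz condition is needed. If the marginal costs are $L$-Lipschitz, the bound is $m+256mLA/\varepsilon$.
* This order is exact for $m\ge 2$ and $LA\ge1000\varepsilon$ (Theorem 5.1).
* If each cost function is convex or continuously differentiable, and $J$ is the largest jump of a marginal cost, the method stops for every $\varepsilon>2J$, with an explicit bound (Theorem 4.3). It need not stop for $\varepsilon=2J$ (Theorem 5.2).

The division of steps into types follows [9], and halving the accuracy in stages is the usual scaling argument. The main tool is a potential, defined by maximum matchings between used and unused arcs, which charges swap steps to changes of marginal costs at single destinations. We have not found these bounds in the literature.

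Section 2 sets up the problem and Section 3 describes the algorithm. Section 4 contains the upper bounds and Section 5 the examples showing that they are sharp. Section 6 lists what remains open.

## 2. Formulating the problem

There are $m$ supply points with supplies $a_i>0$, and $n$ destinations. The multipliers are $r_{ij}>0$, and $A=\sum_i a_i$. An additional column $n+1$ holds the unused supply. NGTP is the problem

$$
\min_{x\in X}\ f(x)=\sum_{j=1}^n\Big(\sum_{i=1}^m c_{ij}(x_{ij})+f_j(x_j)\Big),\qquad x_j=\sum_{i=1}^m r_{ij}x_{ij},
$$

$$
X=\Big\{x\ge0:\ \sum_{j=1}^{n+1}x_{ij}=a_i,\ i=1,\dots,m\Big\}.
$$

Its optimal value is denoted by $f^\star$. We view $x$ as a table. A cell $(i,j)$ is *occupied* if $x_{ij}>0$, and *empty* otherwise.

**Standing assumption.** Each of the functions $c_{ij},f_j:\mathbb R\to\mathbb R$ is convex or continuously differentiable.

A function given only on the range of its argument, with finite one-sided derivatives at the ends, can be extended affinely. Thus the assumption covers the setting of [4]. We say that *the costs are convex* if all these functions are convex.

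Let $h^-$ and $h^+$ denote the left and right derivatives of a function $h$. The marginal costs are

$$
k^\pm_{ij}(x)=c^\pm_{ij}(x_{ij})+r_{ij}f^\pm_j(x_j)\quad(j\le n),\qquad k^\pm_{i,n+1}(x)=0 .
$$

We have $k^-_{ij}\le k^+_{ij}$, and both depend only on column $j$ of $x$. Where they agree we write $k_{ij}$. The optimality indicators are

$$
v_i(x)=\min_j k^+_{ij}(x),\qquad w_i(x)=\max_{j:\,x_{ij}>0}k^-_{ij}(x)-v_i(x),\qquad w(x)=\max_i w_i(x).
$$

For differentiable costs, $w(x)=0$ expresses the KKT conditions.

To measure how quickly the marginal costs vary, put $d_j(x,y)=\sum_i|x_{ij}-y_{ij}|$ and

$$
\omega(t)=\max_{i,j}\ \sup\{k^+_{ij}(x)-k^-_{ij}(y):\ x,y\in X,\ d_j(x,y)\le t\},\qquad J=\omega(0).
$$

If $d_j(x,y)\le t$, then any two of the four numbers $k^\pm_{ij}(x),k^\pm_{ij}(y)$ differ by at most $\omega(t)$.

The number $J$ is the largest jump of a marginal cost, and it vanishes for differentiable costs. If $c'_{ij}$ is $L_{ij}$-Lipschitz and $f'_j$ is $L_j$-Lipschitz, then

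$$
\omega(t)\le Lt,\qquad\text{where } L=\max_{i,j}\big(L_{ij}+r_{ij}L_j\max_l r_{lj}\big).
$$

**Lemma 2.1.** *The function $\omega$ is nondecreasing, $\omega(2t)\le2\omega(t)$, and $\omega(t)\to J$ as $t\to0$.*

*Proof.* Monotonicity is clear. If $d_j(x,y)\le2t$ and $z=(x+y)/2$, then

$$
k^+_{ij}(x)-k^-_{ij}(y)\le\big(k^+_{ij}(x)-k^-_{ij}(z)\big)+\big(k^+_{ij}(z)-k^-_{ij}(y)\big)\le2\omega(t).
$$

For the limit, take $t_\ell\to0$ and pairs $x^\ell,y^\ell$ that attain $\omega(t_\ell)$ up to $1/\ell$. Passing to a subsequence, we may assume that the cell $(i,j)$ is fixed and that $x^\ell\to z$. Then column $j$ of $y^\ell$ tends to column $j$ of $z$. For a convex or continuously differentiable $h$, the function $h^+$ is upper semicontinuous and $h^-$ is lower semicontinuous. Hence $\limsup\omega(t_\ell)\le k^+_{ij}(z)-k^-_{ij}(z)\le J$. □

**Lemma 2.2.** *If the costs are convex, then $f(x)-f^\star\le(w(x)+J)A$ for all $x\in X$.*

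*Proof.* The numbers $k^+_{ij}(x)$ form a subgradient of $f$ at $x$. They are at least $v_i(x)$ in every cell, and at most $v_i(x)+w(x)+J$ in every occupied cell. So for $y\in X$,

$$
f(x)-f(y)\le\sum_{i,j}k^+_{ij}(x)(x_{ij}-y_{ij})\le\sum_i a_i\,(w(x)+J).\qquad\square
$$

## 3. The algorithm

**Algorithm 1** (Equalization Method with accuracy level $\varepsilon>0$).

**Step 1.** Start at the solution $x^0$ that has $x_{i,n+1}=a_i$ in every row.

**Step 2.** If $w(x)<\varepsilon$, stop.

**Step 3.** Choose a row $i^\star$ with $w_{i^\star}(x)=w(x)$. In this row choose an occupied cell $j^\star$ maximizing $k^-_{i^\star j}(x)$ and a cell $j^{\star\star}$ minimizing $k^+_{i^\star j}(x)$. Break ties by the smallest index. Let $x(\tau)$ be obtained from $x$ by moving $\tau$ units from $(i^\star,j^\star)$ to $(i^\star,j^{\star\star})$, and put

$$
g(\tau)=k^-_{i^\star j^\star}(x(\tau))-k^+_{i^\star j^{\star\star}}(x(\tau)).
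$$

Let $\lambda$ be the smallest $\tau\in[0,x_{i^\star j^\star}]$ with $g(\tau)\le0$. If there is none, let $\lambda=x_{i^\star j^\star}$. Replace $x$ by $x(\lambda)$ and return to Step 2.

In Step 3 we have $g(0)=w(x)>0$, so $j^\star\ne j^{\star\star}$. The function $g$ is right-continuous, so $\lambda$ is well defined and positive, and $g>0$ on $[0,\lambda)$. Moreover, $-g$ is the right derivative of the Lipschitz function $\tau\mapsto f(x(\tau))$. Therefore

$$
f(x)-f(x(\lambda))=\int_0^\lambda g(\tau)\,d\tau>0. \tag{1}
$$

For convex differentiable costs, $g(\tau)=0$ is equation (8) of [4], and Algorithm 1 is the algorithm of that paper.

An *iteration* is one execution of Step 3. We denote the successive solutions by $x^0,x^1,\dots$ and the number of iterations by $N$, and we put $\Delta=f(x^0)-f^\star$.

## 4. Convergence of the method

We first estimate the progress made in one iteration.

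**Lemma 4.1.** *Let $\rho>0$ and $\eta=\omega(\rho)$. An iteration started at a point $x$ with $w(x)>2\eta$ satisfies*

$$
\lambda\ge\min\{\rho,x_{i^\star j^\star}\},\qquad f(x)-f(x(\lambda))\ge(w(x)-2\eta)\min\{\lambda,\rho\}.
$$

*Proof.* For $\tau\le\min\{\rho,x_{i^\star j^\star}\}$, each of the two terms of $g(\tau)$ is within $\eta$ of its value at $\tau=0$. Hence $g(\tau)\ge w(x)-2\eta>0$. This gives the first inequality, and (1) gives the second. □

Lemma 4.1 guarantees no progress when the moved flow is tiny. The next lemma bounds the number of such iterations.

**Lemma 4.2.** *Let $\rho>0$, $\eta=\omega(\rho)$ and $\varepsilon>2\eta$. Consider $K$ consecutive iterations $y^0\to\dots\to y^K$, with step lengths $\lambda_0,\dots,\lambda_{K-1}$ and with $w(y^t)\ge\varepsilon$ for $t<K$. Let $y^0\in X$ have $s$ occupied cells, and put $W=\sum_{t<K}\min\{1,\lambda_t/\rho\}$. Then $y^K$ has at most $s+W$ occupied cells, and*

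$$
W\le\frac{f(y^0)-f(y^K)}{(\varepsilon-2\eta)\rho},\qquad K\le 2s-m+2(m+1)W .
$$

*Proof.* The bound on $W$ follows by summing the second inequality of Lemma 4.1.

*Types of iterations.* Call an iteration *long* if $\lambda_t\ge\rho$. There are at most $W$ long iterations. By Lemma 4.1, every other iteration empties the cell $(i^\star,j^\star)$. Call such an iteration a *merge* if $(i^\star,j^{\star\star})$ was already occupied, and a *swap* if it was empty.

The number of occupied cells grows by at most one in a long iteration, falls by one in a merge, and is unchanged by a swap. It is never below $m$. So $y^K$ has at most $s+W$ occupied cells, and there are at most $s-m+W$ merges. It remains to show that there are at most $s+2mW$ swaps.

*Periods and labels.* Give each column $j\le n$ a counter, initially zero. Iteration $t$ adds $\min\{1,\lambda_t/\rho\}$ to the counters of the columns that it changes. If the counter of column $j$ reaches or exceeds $1$, reset it to zero and let $y^{t+1}$ open a new *period* of that column. The first period of each column opens at $y^0$. An iteration changes two columns, so there are at most $2W$ resets in total.

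Take two solutions in the same period of column $j$. The iterations between them that change this column have total length less than $\rho$, so the two solutions are at $d_j$-distance less than $\rho$. Hence, for fixed $i$, all the numbers $k^\pm_{ij}(y^t)$ belonging to one period lie in an interval of length at most $\eta$. Let the *label* $z^t_{ij}$ be the midpoint of this interval, and put $z^t_{i,n+1}=0$. Then

$$
|k^\pm_{ij}(y^t)-z^t_{ij}|\le\eta/2, \tag{2}
$$

and the labels in a column change only when its counter is reset.

*The potential.* For each row $i$ define a graph $G_i^t$ on the vertices $1,\dots,n+1$. Join $j$ to $l$ if

$$
y^t_{ij}>0,\qquad y^t_{il}=0,\qquad z^t_{ij}-z^t_{il}>\eta .
$$

Let $\mu(G)$ be the size of a maximum matching in a graph $G$, and put $\Psi^t=\sum_i\mu(G_i^t)$. Every edge has an occupied end, so $\Psi^0\le s$.

We pass from $G_i^t$ to $G_i^{t+1}$ through an intermediate graph $H_i$. It is defined by the same rule, using the flows $y^{t+1}$ and the old labels $z^t$. For $i\neq i^\star$ we have $H_i=G_i^t$.

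Now let $i=i^\star$. The choice of $j^\star$ and $j^{\star\star}$, together with (2), gives

$$
z^t_{ij^{\star\star}}-z^t_{il}\le\eta\ \text{ for all } l,\qquad z^t_{ij}-z^t_{ij^\star}\le\eta\ \text{ for all } j \text{ with } y^t_{ij}>0. \tag{3}
$$

Consider an edge of $H_i$ with occupied end $j$ and empty end $l$. The first inequality in (3) shows that $j\ne j^{\star\star}$, so $j$ was occupied in $y^t$. The second then shows that $l\ne j^\star$, so $l$ was empty in $y^t$. Thus every edge of $H_i$ is an edge of $G_i^t$, and $\mu(H_i)\le\mu(G_i^t)$.

Suppose that the iteration is a swap. In $y^{t+1}$ the cell $j^\star$ is empty and the cell $j^{\star\star}$ is occupied, so by the previous paragraph both are isolated in $H_i$. They are adjacent in $G_i^t$, because (2) gives

$$
z^t_{ij^\star}-z^t_{ij^{\star\star}}\ge w(y^t)-\eta>\eta .
$$

This edge can be added to any matching of $H_i$. Hence $\mu(H_i)\le\mu(G_i^t)-1$.

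Finally, replace the labels $z^t$ by $z^{t+1}$. A reset changes the label of one vertex in each of the $m$ graphs. Changing the edges at one vertex raises $\mu$ by at most one.

So $\Psi$ loses at least one for each swap and gains at most $m$ for each reset. Since $\Psi^K\ge0$, there are at most $s+2mW$ swaps. Adding the three counts gives

$$
K\le W+(s-m+W)+(s+2mW).\qquad\square
$$

We can now state the termination theorem. It needs only the standing assumption.

**Theorem 4.3.** *Let $\varepsilon>2J$. Then there is $\rho>0$ with $\sigma:=\varepsilon-2\omega(\rho)>0$, and for every such $\rho$ the Equalization Method stops after*

$$
N\le m+\frac{2(m+1)\Delta}{\sigma\rho}
$$

*iterations. In particular, for continuously differentiable costs, convex or not, it stops for every $\varepsilon>0$.*

*Proof.* Lemma 2.1 provides $\rho$. Apply Lemma 4.2 to any initial part of the run, with $s=m$. □

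For convex costs the initial error $\Delta$ can be removed from the bound. This is the main theorem.

**Theorem 4.4.** *Let the costs be convex, and let $\rho>0$ satisfy $\sigma:=\varepsilon-2\omega(\rho)>0$. Then the Equalization Method stops after*

$$
N\le m+32\,m\,\frac{\varepsilon}{\sigma}\cdot\frac{A}{\rho}
$$

*iterations, at a solution with $f(x^N)-f^\star\le(\varepsilon+J)A$. In particular, if $\omega(\rho)\le\varepsilon/4$, then*

$$
N\le m+64\,mA/\rho .
$$

*Proof.* The error estimate is Lemma 2.2. For $p\ge0$ put $\varepsilon_p=2^p\varepsilon$ and $\rho_p=2^p\rho$. By Lemma 2.1,

$$
\varepsilon_p-2\omega(\rho_p)\ge2^p\sigma>0. \tag{4}
$$

Let $P\ge0$ be the least integer with $\rho_P>A$. Let $T_p$ be the first index $t$ with $w(x^t)<\varepsilon_p$. By Theorem 4.3 these indices are finite, and $T_P\le\dots\le T_0=N$.

*The iterations before $T_P$.* Every flow is smaller than $\rho_P$. By (4) and Lemma 4.1, each of these iterations therefore empties the cell $(i^\star,j^\star)$. So each row keeps exactly one occupied cell, and $x^{T_P}$ has $m$ occupied cells.

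Since $d_j(x,y)\le A<\rho_P$ on $X$, any two values of $k^\pm_{ij}$ on $X$ differ by at most $\omega(\rho_P)$. An iteration moves the whole supply of its row to a cell where $k^+$ is minimal. As long as the supply stays there, the indicator $w_i$ of this row is at most $2\omega(\rho_P)<\varepsilon_P$. Hence no row is selected twice before $T_P$, and $T_P\le m$.

*The remaining iterations.* For $0\le p<P$, let stage $p$ consist of the iterations with $T_{p+1}\le t<T_p$. In this stage $w(x^t)\ge\varepsilon_p$. Since $J\le\omega(\rho)<\varepsilon/2$, Lemma 2.2 bounds the decrease of $f$ during the stage by

$$
(\varepsilon_{p+1}+J)A\le\tfrac52\varepsilon_pA .
$$

Put $Q=\varepsilon A/(\sigma\rho)$, and apply Lemma 4.2 to stage $p$ with $\varepsilon_p$ and $\rho_p$. By (4), the corresponding sum $W_p$ satisfies

$$
W_p\le\tfrac52\,2^{-p}Q .
$$

At the start of stage $p$ the number of occupied cells is at most $m+\sum_{p<p'<P}W_{p'}\le m+\frac52 2^{-p}Q$. Lemma 4.2 now gives

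$$
T_p-T_{p+1}\le m+(5m+10)\,2^{-p}Q .
$$

For $p<P$ we have $2^{-p}Q\ge A/\rho_p\ge1$, so the right-hand side is at most $16m\,2^{-p}Q$. Summing over $p$ yields $N\le m+32mQ$. □

**Corollary 4.5.** *Let all cost functions be continuously differentiable.*

*(a) If $\omega(t)\le Lt$ for all $t$, with $L>0$, then $N\le m+16(m+1)L\Delta/\varepsilon^2$. If the costs are also convex, then $N\le m+256mLA/\varepsilon$.*

*(b) Suppose that the method is run with the stopping test $w(x)=0$ and does not stop. Then every accumulation point satisfies the KKT conditions. If the costs are convex and $\omega(t)\le Lt$ with $L>0$, then*

$$
f(x^t)-f^\star\le\frac{256\,mLA^2}{t-m}\qquad(t>m).
$$

*Proof.* For (a), take $\rho=\varepsilon/(4L)$ in Theorems 4.3 and 4.4. The iterates do not depend on $\varepsilon$, and $f$ decreases along them. So the rate in (b) follows from (a) and Lemma 2.2 with $\varepsilon=256mLA/(t-m)$.

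Let $\bar x$ be an accumulation point, and suppose that $w(\bar x)>0$. Cells occupied in $\bar x$ are occupied at all nearby points, so $w$ is lower semicontinuous. Hence there are $\varepsilon,\beta>0$ such that $w\ge\varepsilon$ on $U=\{x\in X:\|x-\bar x\|_1\le2\beta\}$.

Choose $0<\rho\le\beta$ with $\omega(\rho)\le\varepsilon/4$. Since $f(x^t)$ decreases to $f(\bar x)$, there is $t$ with $\|x^t-\bar x\|_1\le\beta$ and $f(x^t)-f(\bar x)<\varepsilon\rho/4$. As long as the subsequent iterations start in $U$, Lemma 4.1 gives $\sum\min\{\lambda,\rho\}<\rho/2$, and hence $\sum\lambda<\rho/2$. The total $\ell_1$-movement is then less than $\beta$, so the iterates never leave $U$. Lemma 4.2 bounds the number of these iterations, which is a contradiction. □

## 5. Worst-case examples

In the first example two large suppliers make the marginal cost of one destination oscillate. All other suppliers are small and must follow every oscillation.

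**Theorem 5.1.** *Let $m\ge2$, $n\ge1$, and let $\varepsilon,L,A>0$ satisfy $LA\ge1000\varepsilon$. There is an NGTP of size $m\times n$ with total supply $A$, increasing linear $c_{ij}$ and convex differentiable $f_j$, for which*

$$
\omega(t)\le\min\{Lt,40\varepsilon\},\qquad\Delta\le25\varepsilon A,\qquad N\ge\frac{mLA}{250\,\varepsilon}.
$$

*Proof.* Put $\delta=10\varepsilon$. Let $T=\delta/(8L)$ if $m\ge3$, and $T=0$ if $m=2$. Put $\gamma=LT\le\delta/8$. Rows $3,\dots,m$ are called *small* and share the supply $T$ equally. Let $a_1=a_2=(A-T)/2$, so that $a_1\ge0.49A\ge49\delta/L$. Define multipliers and thresholds by the following table.

| row | $r_{i1}$ | $\alpha_i$ |
|---|---|---|
| $1$ | $1/4$ | $0$ |
| $2$ | $1/8$ | $\delta$ |
| small | $1$ | $\delta/2$ |

Let $q=q(x_1)$ be the number $L(x_1-T-a_1/4)$ truncated to the interval $[-2\delta,2\delta]$. Take

$$
f_1'(x_1)=q(x_1)-2\delta,\qquad c_{i1}(u)=r_{i1}(2\delta-\alpha_i)u .
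$$

For $2\le j\le n$ take $r_{ij}=1$, $c_{ij}(u)=u$ and $f_j=0$. These destinations have marginal cost $1$, which exceeds that of column $n+1$, so they never receive flow.

We have $k_{i1}=r_{i1}(q-\alpha_i)$, which gives the bound on $\omega$. Along the run, $w_i=r_{i1}|q-\alpha_i|$ in two cases: when $q>\alpha_i$ and $x_{i1}>0$, and when $q<\alpha_i$ and $x_{i,n+1}>0$. Otherwise $w_i=0$. In particular $w(x^0)\le5\delta/2$, and Lemma 2.2 gives the bound on $\Delta$.

*The first iterations.* While $x_1\le T$ we have $q=-2\delta$. A small row that has not yet shipped has $w_i=5\delta/2$, whereas $w_1=\delta/2$ and $w_2=3\delta/8$. So the small rows ship their whole supplies first. Then row 1 ships its whole supply, which brings $q$ to $0$. Next row 2, with $w_2=\delta/8$, ships $8\delta/L$ and brings $q$ to $\delta$.

*One round.* Suppose that $q=\delta$ and that all small supplies are at destination 1. The method proceeds as follows.

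1. The small rows withdraw their whole supplies, one per iteration. Here $q\in[\delta-\gamma,\delta]$. A small row that has not yet withdrawn has $w_i\ge3\delta/8$, while $w_1\le\delta/4$ and $w_2\le\delta/64$.
2. Now $q=\delta-\gamma$, $w_1\ge7\delta/32$ and $w_2\le\delta/64$, and the small rows have $w_i=0$. Row 1 withdraws $4(\delta-\gamma)/L$ and brings $q$ to $0$.
3. The small rows ship their whole supplies again, one per iteration. Here $q\in[0,\gamma]$. A small row that has not yet shipped has $w_i\ge3\delta/8$, while $w_1\le\delta/32$ and $w_2\le\delta/8$.
4. Now $q=\gamma$, $w_2\ge7\delta/64$ and $w_1\le\delta/32$, and the small rows have $w_i=0$. Row 2 ships a further $8(\delta-\gamma)/L$ and brings $q$ back to $\delta$.

A round has $2(m-1)\ge m$ iterations. Every iteration described so far starts with $w\ge7\delta/64>\varepsilon$. The supplies of rows 1 and 2 suffice for

$$
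\Big\lfloor\frac{La_1}{8\delta}\Big\rfloor-1\ \ge\ \frac{0.49\,LA}{8\delta}-2\ \ge\ \frac{LA}{25\delta}
$$

rounds, where we used $LA\ge100\delta$. Hence $N\ge mLA/(250\varepsilon)$. □

With $\rho=\varepsilon/(4L)$, these instances satisfy $\omega(\rho)\le\varepsilon/4$ and

$$
N\ge\frac{mA}{1000\rho},\qquad N\ge\frac{mL\Delta}{6250\,\varepsilon^2}.
$$

So the last bound of Theorem 4.4 and both bounds of Corollary 4.5(a) are sharp up to absolute constants.

Sharpness extends to convex costs with Hölder marginal costs, that is, with $\omega(t)\le Ht^\nu$ and $0<\nu\le1$. Theorem 4.4 gives $N\le m+64mA(4H/\varepsilon)^{1/\nu}$. In Theorem 5.1, the choice $L=H^{1/\nu}(40\varepsilon)^{1-1/\nu}$ gives

$$
\omega(t)\le(Lt)^\nu(40\varepsilon)^{1-\nu}=Ht^\nu,\qquad N\ge\tfrac4{25}\,mA\,\big(H/(40\varepsilon)\big)^{1/\nu}
$$

for all sufficiently small $\varepsilon$.

It is classical that coordinate methods can stall at a kink of a convex function (Warga [18]). The second example shows that the condition $\varepsilon>2J$ is the exact threshold for termination.

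**Theorem 5.2.** *For every $J>0$ there is an NGTP with $m=n=2$, all $r_{ij}=1$, convex costs and largest jump $J$, on which the method does not stop for any $\varepsilon\le2J$. Its iterates converge to a solution that is not optimal.*

*Proof.* After scaling the costs we may assume $J=1$. Take $a_1=4$, $a_2=3$, $b_1=3$, $b_2=4$ and

$$
c_{11}(u)=c_{22}(u)=\tfrac12u^2,\qquad c_{12}(u)=c_{21}(u)=u,
$$

$$
f_j(u)=\tfrac12|u-b_j|+\tfrac14(u-b_j)^2-10u .
$$

All marginal costs in columns 1 and 2 are negative on $X$. So column 3 never receives flow, and an iteration that takes flow from column 3 empties the cell.

At $x^0$ we have $(k_{11},k_{12},k_{21},k_{22})=(-12,-11.5,-11,-12.5)$, so row 2 sends its supply to destination 2. After that the marginal costs are $(-12,-10,-11,-8)$, with $w_1=12$ and $w_2=3$. So row 1 sends its supply to destination 1.

From now on write

$$
x_{11}=2+\xi,\quad x_{12}=2-\xi,\quad x_{22}=2+\zeta,\quad x_{21}=1-\zeta,\quad y=\xi-\zeta .
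$$

Then $x_1=b_1+y$ and $x_2=b_2-y$. For $y\ne0$,

$$
k_{11}-k_{12}=1+\xi+\operatorname{sgn}y+y,\qquad k_{22}-k_{21}=1+\zeta-\operatorname{sgn}y-y .
$$

The current point is $(\xi,\zeta)=(2h,h)$ with $h=1$.

At any point $(2h,h)$ with $0<h\le1$ we have $w_1=2+3h$ and $w_2=0$, so row 1 decreases $\xi$. The function $g$ is positive while $\xi>\zeta$, and equals $2\xi-\zeta$ for $\xi\le\zeta$. The iteration therefore ends at $(h/2,h)$.

There $w_1=0$ and $w_2=2+3h/2$, so row 2 decreases $\zeta$. In the same way it stops at $\zeta=\xi/2$, that is, at $(h/2,h/4)$. This is a point of the original form, with $h$ replaced by $h/4$.

By induction $w(x^t)>2$ for all $t$, and $(\xi,\zeta)\to(0,0)$. The feasible point $\xi=\zeta=-1$ has the same values of $x_1$ and $x_2$ as the limit, but its transportation cost is $6$ instead of $7$. □

**Remark 5.3.** Lemmas 4.1 and 4.4 of [4] assert that the direction map and the algorithmic map are closed. Take $m=1$, $n=2$, $a_1=1$, $r_{11}=r_{12}=1$, $c_{11}(u)=c_{12}(u)=u$, $f_1=0$ and $f_2(u)=-2u$. The marginal costs are $(1,-1,0)$. For $0<h<1$ the method maps $(h,0,1-h)$ to $(0,h,1-h)$, and both points tend to $(0,0,1)$ as $h\to0$. But $(0,0,1)$ is mapped to $(0,1,0)$, along a different direction. So neither map is closed at this nonoptimal point. The convergence theorem of [4] is nevertheless true, by Theorem 4.3.

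## 6. Conclusion

For convex costs with $L$-Lipschitz marginal costs, $m\ge2$ and $LA\ge1000\varepsilon$, the worst-case number of iterations of the Equalization Method is $\Theta(mLA/\varepsilon)$, for every number of destinations. Without a Lipschitz condition, Theorem 4.4 gives the corresponding bound in terms of $\omega$. These are statements about this method, not lower bounds for NGTP itself.

The method also terminates for continuously differentiable nonconvex costs, quasi-convex ones included, where it finds approximate KKT points. For convex nondifferentiable costs, termination is guaranteed exactly in the range $\varepsilon>2J$. This answers the question about wider classes of cost functions raised in [4] for these two classes.

The other question raised there, on hard demand constraints, is not settled here. Such constraints act as infinite jumps of the marginal costs, and Theorem 5.2 shows that the method as it stands can already fail with finite jumps. It would be interesting to know whether a variant that moves flow through several rows at once admits a bound independent of the number of destinations.
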